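# How Much Taming Does SGD Need? The Sharp Threshold for Almost Sure Convergence under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamed stochastic gradient descent divides the step-size $\gamma_t$ by $1+\lambda_t r(x_t)$, where the scale function $r$ dominates the size of the stochastic gradients. For $\gamma_t\propto t^{-p}$ and $\lambda_t\propto t^{-q}$, Apidopoulos, Lytras and Mertikopoulos proved almost sure convergence on gradient-coercive $(L_0,L_1)$-smooth objectives with sub-Gaussian noise when $p-q>1-p$. We determine the critical value of $p-q$. For infinitely differentiable objectives and noise with moments of order $\alpha\in(1,\infty]$, it equals
$$\max\{1/\alpha,\ \min\{(1-p)/2,\ 1/4\}\}.$$
Above this value the method converges almost surely in every dimension, even if the variance is infinite or the step-sizes are not square-summable. Below it, the method can diverge on an objective with a single critical point. In the light-tailed example the noise takes only two values, and the iterates diverge on every sample path. Our convergence theorem covers general schedules and needs no coercivity when $\sum_t\gamma_t^2<\infty$.

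## 1 Introduction

**Background.** Consider minimizing a non-convex function $f\colon\mathbb R^d\to\mathbb R$ from unbiased estimates $\hat g_t$ of $\nabla f(x_t)$. If $\nabla f$ grows faster than linearly, stochastic gradient descent (SGD) can overshoot and blow up. Building on the taming of numerical schemes for stochastic differential equations [8], Apidopoulos, Lytras and Mertikopoulos [1] proposed the method
$$x_{t+1}=x_t-\eta_t\hat g_t,\qquad \eta_t=\frac{\gamma_t}{1+\lambda_t r(x_t)}.\tag{TSGD}$$
The faster $\lambda_t$ decays, the sooner the method behaves like SGD, and the less protection it offers against large gradients. This trade-off is measured by
$$\delta_t=\gamma_t/\lambda_t,$$
which bounds the typical length of a step.

**The role of the schedule and related work.** Theorem 1 of [1] is our starting point. It assumes $(L_0,L_1)$-smoothness [17], gradient coercivity, and sub-Gaussian noise with a variance proxy of ABC type [11]. It gives $\nabla f(x_t)\to0$ almost surely (a.s.) provided that
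$$\sum_t\gamma_t=\infty,\qquad \delta_t\to0,\qquad \sum_t\gamma_t\delta_t<\infty.\tag{1}$$
We know of no later improvement of (1), and of no matching lower bound.

For untamed SGD with Lipschitz gradients, the classical result is due to Bertsekas and Tsitsiklis [3]. Higher noise moments permit steps that are not square-summable [2, 9, 12]. Nguyen et al. [14] recently identified $\sum_t\gamma_t^\alpha<\infty$ as the sharp condition under $\alpha$-th moments, for Lipschitz fields with a Lyapunov function of quadratic growth. Mukherjee and Liu [13] prove almost sure convergence of clipped methods, again with Lipschitz gradients.

Without global smoothness, Patel et al. [15] show that SGD either approaches stationarity or diverges. Kamal [10] prevents divergence by a state-dependent damping of the step-size. His damping does not fade with time, and he assumes finite variance, square-summable steps and a Lyapunov function with bounded Hessian. Known failures of adaptive methods under generalized smoothness [5, 7] exploit the bias caused by normalizing with $\hat g_t$. The method (TSGD) has no such bias.

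**Our contributions.** We address the following question.

*How quickly can taming be switched off without losing almost sure convergence?*

Theorem 1 replaces the last condition of (1) by
$$\sum_t\big[\delta_t^2\min\{\gamma_t,\delta_t^2\}+\delta_t^\alpha\big]<\infty,$$
where the second term is absent for light tails. Theorem 2 shows that none of the resulting exponents can be improved. For smooth gradient-coercive objectives and polynomial schedules, the comparison is as follows.

| Noise | Convergence in [1] | Critical value of $p-q$ |
|---|---|---|
| Sub-Gaussian, $p>1/2$ | $p-q>1-p$ | $(1-p)/2$ |
| Sub-Gaussian, $p\le1/2$ | not covered | $1/4$ |
| Moments of order $\alpha>1$ | not covered | the larger of $1/\alpha$ and the value above |

## 2 Problem setup and preliminaries

**2.1. Assumptions on the objective.**

**Assumption 1.** The function $f$ is $C^2$, $f_*=\inf f>-\infty$, and $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ on $\mathbb R^d$.

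We write
$$F=1+f-f_*,\qquad G=\|\nabla f\|,\qquad S=\sqrt F+G,$$
and $F_t,G_t,S_t$ for their values at $x_t$. The set of critical points is $\operatorname{crit}f$. Gradient coercivity, which is a standing assumption in [1] but not here, means
$$\liminf_{\|x\|\to\infty}\langle\nabla f(x),x\rangle/\|x\|^2>0.\tag{GC}$$

**2.2. Assumptions on the oracle and the method.** The initial point $x_1$ is fixed. The oracle returns $\hat g_t=\nabla f(x_t)+Z_t$, where $Z_t=Z(x_t;\omega_t)$, the map $Z$ is measurable, and the seeds $\omega_t$ are i.i.d. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\omega_1,\dots,\omega_{t-1}$.

**Assumption 2.** There are $\alpha\in(1,\infty]$ and $M>0$ such that, for every $x$, $\mathbb EZ(x;\omega)=0$ and
$$\mathbb E\|Z(x;\omega)\|^\alpha\le (MS(x))^\alpha\quad\text{if }\alpha<\infty,\qquad \mathbb E\exp\frac{\|Z(x;\omega)\|}{MS(x)}\le2\quad\text{if }\alpha=\infty.$$

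Throughout, $\gamma_t,\lambda_t>0$ are deterministic, $\lambda_t$ is bounded, and $r\ge0$ is measurable and locally bounded.

**Assumption 3.** There is $c>0$ such that $1+r\ge cS$.

We call $r$ *minimal* if $1+r\asymp S$, where $\asymp$ denotes equality up to positive constant factors. The choice $r=S$ is an example.

**2.3. Discussion of the assumptions.** The hypotheses of [1, Theorem 1] imply ours. Its ABC condition bounds the sub-Gaussian parameter of the noise by a multiple of $S$, which gives Assumption 2 with $\alpha=\infty$. Its requirement on the scale function is Assumption 3.

Since $\lambda_t$ is bounded, Assumption 3 yields a constant $K$ such that
$$\eta_t\le\gamma_t\le K\delta_t,\qquad \eta_tS_t\le K\delta_t.\tag{2}$$

## 3 Convergence of tamed SGD

With the convention $\delta_t^\infty=0$, put
$$\varepsilon_t=\delta_t^2\min\{\gamma_t,\delta_t^2\}+\delta_t^\alpha .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
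$$\sum_t\gamma_t=\infty,\qquad\delta_t\to0,\qquad\sum_t\varepsilon_t<\infty.\tag{3}$$

*(a) If $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$, then $\sup_t\|x_t\|<\infty$ a.s.*

*(b) Almost surely, $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$, in each of the following cases:*

- *(i) $\sum_t\gamma_t^2<\infty$;*
- *(ii) the hypothesis of (a) holds and $f(\operatorname{crit}f)$ has empty interior.*

Condition (1) implies both (3) with $\alpha=\infty$ and $\sum_t\gamma_t^2<\infty$. Case (i) therefore contains Theorem 1 of [1] and removes its coercivity assumption. By Sard's theorem, the condition on critical values in case (ii) holds whenever $f\in C^d$.

The proof is in Appendix B. In the descent inequality, the gain $\eta_tG_t^2$ competes with a noise term of order $\eta_t^2G_tF_t$. Bounding the latter on its own gives $\gamma_t\delta_tF_t$, which leads to (1). However, it exceeds the gain only where $G_t=O(\eta_tF_t)$, and there it is $O(\gamma_t\delta_t^2F_t)$. If $G_t$ is also bounded away from zero, it is $O(\delta_t^4F_t)$ as well. Regions of small gradient are handled by a quartic barrier, and heavy tails by a truncation used only in the analysis.

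*Remark 1.* The proof uses Assumption 3 only through (2). If $1+r\ge cS^j$ for some $j\ge1$, then (2), and hence Theorem 1, holds with $\delta_t=\gamma_t/\lambda_t^{1/j}$. A larger scale function thus permits a faster decay of $\lambda_t$.

To dispense with the ABC condition, [1, Theorem 2] adds a dissipative term to the method. The next consequence of Theorem 1 shows that the same problems, and more, can be solved without that term. Its stability argument is in the spirit of [10].

**Proposition 1.** *Let $f\in C^2$ satisfy $\langle\nabla f(x),x\rangle\ge0$ for large $\|x\|$. Suppose that the oracle is unbiased and that $\mathbb E\|\nabla f(x)+Z(x;\omega)\|^\alpha\le M(1+r(x))^\alpha$ for some $\alpha\in(1,2]$ and all $x$. If $\sum_t\gamma_t=\infty$ and $\sum_t\delta_t^\alpha<\infty$, then a.s. the iterates of (TSGD) are bounded and $\nabla f(x_t)\to0$.*

## 4 Sharpness analysis

In this section,
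$$\gamma_t=\gamma_1t^{-p},\qquad\lambda_t=\lambda_1t^{-q},\qquad0\le q<p\le1,\qquad s=p-q,$$
with arbitrary $\gamma_1,\lambda_1>0$. Call $f$ *benign* if it is $C^\infty$, grows polynomially, satisfies Assumption 1 and (GC), and has the origin as its only critical point.

**Theorem 2.** *(a) Let $s<\min\{(1-p)/2,1/4\}$. There are a dimension $d$ and a benign $f$ on $\mathbb R^d$ with the following property. For every minimal $r$, there are an initial point and an oracle*
$$Z(x;\omega)=\omega z(x),\qquad\mathbb P(\omega=\pm1)=\tfrac12,\qquad\|z\|^2\le CF,$$
*such that $\|x_t\|\to\infty$ and $\|\nabla f(x_t)\|\to\infty$ on every sample path.*

*(b) Let $1<\alpha<\infty$ and $s<1/\alpha$. There is a benign $f$ on $\mathbb R^2$ with the following property. For every minimal $r$, there are an initial point and an oracle satisfying Assumption 2 with exponent $\alpha$ such that $\|x_t\|\to\infty$ and $\|\nabla f(x_t)\|\to\infty$ with positive probability.*

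With $r=S$, the example in (a) meets every hypothesis of [1, Theorem 1] except the last condition in (1).

The proof is in Appendix C. For (a), we cut a narrow ledge into the graph of $\|x\|^k$, along a curve that winds very quickly as it moves outwards. The objective depends only on the lengths of several planar blocks of coordinates. The gradient shortens each block, while noise perpendicular to the block lengthens it by the same amount for either sign. Unbiased noise can therefore steer these lengths deterministically up the ledge.

**Corollary 1.** *Fix $\alpha\in(1,\infty]$ and set*
$$s_*=\max\Big\{\frac1\alpha,\ \min\Big\{\frac{1-p}2,\frac14\Big\}\Big\}.$$
*Consider all instances of (TSGD), in all dimensions, that satisfy Assumptions 1–3 and (GC) with $f\in C^\infty$. If $p-q>s_*$, then $\operatorname{dist}(x_t,\operatorname{crit}f)\to0$ a.s. in every instance. If $p-q<s_*$, some instance diverges with positive probability. For $p>1/2$, the same holds with $C^2$ in place of $C^\infty$.*

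*Proof.* We have $\delta_t^2\min\{\gamma_t,\delta_t^2\}\asymp t^{-2s-\max\{p,2s\}}$, so (3) is equivalent to $s>s_*$. Theorem 1 and Sard's theorem give the first claim. Theorem 2 gives the second, since the oracle in its part (a) satisfies Assumption 2 for every $\alpha$. For $p>1/2$, use case (i) of Theorem 1(b). ∎

For example, with light tails and $p=0.6$, the condition $q<0.2$ of [1] becomes $q<0.4$. The schedule $\gamma_t\propto t^{-1/2}$, which (1) excludes, converges for $q<1/4$ and can diverge for $1/4<q<1/2$.

## 5 Concluding remarks

Corollary 1 locates the boundary of the convergence region, but it does not decide the case $p-q=s_*$. It is also a worst-case statement. The oracles in Theorem 2 are adapted to the schedule, and the dimension in part (a) grows as $s$ approaches the threshold. The light-tailed threshold in a fixed dimension could be smaller, and we leave it open. We have not studied saddle-point avoidance in the enlarged region.

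## A Auxiliary lemmas

The lemmas of Appendices A and B use Assumptions 1–3 and (3). The letter $C$ denotes deterministic constants that do not depend on $t$ and may change from line to line. "Large $t$" refers to a deterministic threshold.

The first lemma collects standard estimates (cf. [4]).

**Lemma A.1.** *Let $L=\max\{1,L_0,L_1\}$. Then $G\le CF$, and for all $x,v$,*
$$1+G(x+v)\le(1+G(x))e^{L\|v\|},\tag{A.1}$$
$$|F(x+v)-F(x)|\le(1+G(x))\|v\|e^{L\|v\|},\tag{A.2}$$
$$F(x+v)\le F(x)+\langle\nabla f(x),v\rangle+L(1+G(x))\|v\|^2e^{L\|v\|}.\tag{A.3}$$

*Proof.* Since $\|\nabla^2f\|\le L(1+G)$, Grönwall's inequality along a segment gives (A.1). Taylor's formula then gives (A.2) and (A.3).

If $G(x)<1$, then $G(x)\le F(x)$. Otherwise, apply (A.3) with $v=-\theta\nabla f(x)/G(x)$ and $\theta=1/(4eL)$. This gives $0\le F(x)-\theta G(x)/2$. ∎

Put $h_t=\eta_tS_t$, $\xi_t=\hat g_t/S_t$ and $v_t=x_{t+1}-x_t=-h_t\xi_t$. Let $B_t=\{\|\xi_t\|\le1/\delta_t\}$ if $\alpha<\infty$, and let $B_t$ be the sure event if $\alpha=\infty$.

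**Lemma A.2.** *For large $t$ and $j\in\{2,4\}$,*
$$\mathbb P_t(B_t^c)+\mathbb E_t[\|v_t\|\mathbf 1_{B_t^c}]\le C\delta_t^\alpha,\qquad \mathbb E_t\big[\|v_t\|^je^{4L\|v_t\|}\mathbf 1_{B_t}\big]\le C(h_t^j+\delta_t^\alpha).$$

*Proof.* We have $\|\xi_t\|\le1+\|Z_t\|/S_t$ and $h_t\le K\delta_t$. If $\alpha=\infty$, the first bound is trivial, and the second follows from Assumption 2 once $4LK\delta_t\le1/(2M)$.

If $\alpha<\infty$, then $\mathbb E_t\|\xi_t\|^\alpha\le C$. On $B_t^c$ we have $1\le\delta_t\|\xi_t\|\le(\delta_t\|\xi_t\|)^\alpha$, which gives the first bound. On $B_t$ we have $\|v_t\|\le K$. Hence the second expectation is at most $Ch_t^j$ if $j\le\alpha$, and at most $C\,\mathbb E_t\|v_t\|^\alpha\le C\delta_t^\alpha$ if $j>\alpha$. ∎

For $n\le t\le\infty$, let $I_{n,t}=\prod_{n\le j<t}\mathbf 1_{B_j}$. Lemma A.2 and (3) give
$$\mathbb P(I_{n,\infty}=0)\le C\sum_{j\ge n}\delta_j^\alpha\to0\quad\text{as }n\to\infty.\tag{A.4}$$

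## B Convergence analysis

**Lemma B.1.** *Fix $g_0>0$. For large $t$,*
$$\mathbb E_t[(F_{t+1}-F_t)\mathbf 1_{B_t}]\le-\eta_tG_t^2+C(1+G_t)(h_t^2+\delta_t^\alpha),\tag{B.1}$$
$$\mathbb E_t[F_{t+1}\mathbf 1_{B_t}]\le(1+C\varepsilon_t+C\gamma_t^2)F_t,\tag{B.2}$$
$$\mathbb E_t[F_{t+1}\mathbf 1_{B_t}]\le(1+C\varepsilon_t)F_t\quad\text{on }\{G_t\ge g_0\}.\tag{B.3}$$

*Proof.* We drop the index $t$. Unbiasedness and Lemma A.2 give
$$\mathbb E_t[\langle\nabla f,v\rangle\mathbf 1_B]\le-\eta G^2+CG\delta^\alpha.$$
Together with (A.3) and Lemma A.2, this proves (B.1).

Next, $h^2\le2\eta^2(F+G^2)$, $\eta(1+G)\le K\delta\to0$ and $1+G\le CF$. So for large $t$,
$$\mathbb E_t[F_{t+1}\mathbf 1_B]\le(1+C\delta^\alpha)F+\Gamma,\qquad\Gamma=C_1\eta^2(1+G)F-\tfrac12\eta G^2.$$
Young's inequality and $\eta^2F\le K^2\delta^2$ give
$$\Gamma\le C(\eta^2+\eta^3F)F\le C(\gamma^2+\gamma\delta^2)F.$$
Since $\gamma\delta^2\le\gamma^2+\varepsilon$, we obtain (B.2).

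If $G\ge g_0$, then $\Gamma\le\eta G(C_2\eta F-G/2)$ with $C_2=C_1(1+1/g_0)$. Thus $\Gamma\le0$ unless $g_0\le G<2C_2\eta F$. In that case $\Gamma\le2C_2^2\eta^3F^2$ and $1\le2C_2\eta F/g_0$. Therefore
$$\Gamma\le CF\min\{\eta^3F,\eta^4F^2\}\le CF\min\{\gamma\delta^2,\delta^4\},$$
which proves (B.3). ∎

**Lemma B.2.** *Let $\ell<\ell'$, and suppose that $G\ge g_0>0$ on $\{\ell\le F\le\ell'\}$. Then*
$$\mathbb P(\liminf F_t<\ell\ \text{ and }\ \limsup F_t>\ell')=0.$$

*Proof.* Put $w_t=(F_t-\ell)_+$ and $D_t=F_{t+1}-F_t$. Taylor's formula gives
$$w_{t+1}^4\le w_t^4+4w_t^3D_t+12w_t^2D_t^2+12D_t^4.$$
On $\{F_t\le\ell'\}$, the quantities $w_t,G_t,S_t$ are bounded, $h_t\le C\eta_t$, and $w_t^3G_t^2\ge g_0^2w_t^3$. On this event, (B.1), (A.2) and Lemma A.2 give, for large $t$,
$$\mathbb E_t[w_{t+1}^4\mathbf 1_{B_t}]\le w_t^4-4g_0^2\eta_tw_t^3+C\eta_t^2w_t^2+C\eta_t^4+C\delta_t^\alpha.$$
The supremum of $C\eta^2w^2-4g_0^2\eta w^3$ over $w\ge0$ is $O(\eta^4)$. Also $\eta_t^4\le\gamma_t^4\le C\varepsilon_t$ by (2). Hence
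$$\mathbb E_t[w_{t+1}^4\mathbf 1_{B_t}]\le w_t^4+C\varepsilon_t\quad\text{on }\{F_t\le\ell'\}.\tag{B.4}$$

Fix a large $n$. Let $\sigma$ be the first time $t\ge n$ with $F_t<\ell$, and let $\tau$ be the first later time with $F_t>\ell'$. Define
$$Y_t=\mathbf 1\{\sigma\le t\}\,w_{t\wedge\tau}^4\,I_{n,t\wedge\tau}.$$
Since $w_\sigma=0$, we have $Y_n=0$, and $Y_{t+1}=Y_t$ unless $\sigma\le t<\tau$. By (B.4), $\mathbb EY_t\le C\sum_{j\ge n}\varepsilon_j$ for all $t\ge n$. Fatou's lemma now gives
$$\mathbb P(\tau<\infty)\le\mathbb P(I_{n,\infty}=0)+\frac{C}{(\ell'-\ell)^4}\sum_{j\ge n}\varepsilon_j.$$
The event in the statement implies $\tau<\infty$ for every $n$, and the right-hand side tends to zero as $n\to\infty$. ∎

The next lemma is a conditional version of the argument of [3] that a large gradient forces a definite decrease of $f$.

**Lemma B.3.** *Almost surely, if $F_t$ has a finite limit, then $G_t\to0$.*

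*Proof.* Fix $\ell\ge1$ and $g\in(0,1]$. By Lemma A.1, some $H\ge1$ bounds $S$ and $\|\nabla^2f\|$ at all points within distance $1$ of $\{F\le\ell\}$. Set $\theta=g^2/(24H^3)$. Take $n$ so large that $\bar\gamma_n=\sup_{t\ge n}\gamma_t\le\theta$, and work on the event $A_n=\{F_n\le\ell,\ G_n\ge g\}$.

Let $T_t=\sum_{n\le j<t}\eta_j$. Let $\tau$ be the first $t>n$ with $T_t\ge\theta$ or $\|x_t-x_n\|>1$. This time is finite, because $r$ is locally bounded, $\lambda_t$ is bounded and $\sum_t\gamma_t=\infty$. Moreover $T_\tau\le2\theta$.

With $\alpha'=\min\{\alpha,2\}$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E_n\max_{n\le t\le\tau}\Big\|\sum_{n\le j<t}\eta_jZ_j\Big\|^{\alpha'}\le C\,\mathbb E_n\sum_{n\le j<\tau}\eta_j^{\alpha'}\|Z_j\|^{\alpha'}\le C\theta\bar\gamma_n^{\alpha'-1}.$$
For large $n$, the norms on the left are therefore all at most $\theta^2$ with conditional probability at least $1/2$.

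When this happens, $\|x_t-x_n\|\le3H\theta<1$ for $n\le t\le\tau$. It follows that $T_\tau\ge\theta$ and
$$\|x_\tau-x_n+T_\tau\nabla f(x_n)\|\le7H^2\theta^2.$$
By Taylor's formula,
$$F_\tau\le F_n-\theta g^2+12H^3\theta^2=F_n-\theta g^2/2.$$

Let $O_m$ be the event that $|F_t-F_{t'}|\ge\theta g^2/2$ for some $t,t'\ge m$. We have shown that $\mathbb P_n(O_m)\ge\frac12\mathbf 1_{A_n}$ for all large $n\ge m$. By Lévy's zero–one law, $\mathbb P_n(O_m)\to\mathbf 1_{O_m}$ a.s. So, almost surely, if infinitely many $A_n$ occur, then every $O_m$ occurs and $F_t$ has no finite limit. Letting $\ell$ and $1/g$ range over the positive integers completes the proof. ∎

***Proof of Theorem 1.*** *Part (b), case (i).* We use the almost-supermartingale argument of [16]. For large $n$, (B.2) shows that
$$\frac{F_tI_{n,t}}{F_n\prod_{n\le j<t}(1+C\varepsilon_j+C\gamma_j^2)},\qquad t\ge n,$$
is a nonnegative supermartingale. It converges a.s., and the product has a finite limit. By (A.4), $F_t$ has a finite limit a.s., and Lemma B.3 applies.

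*Part (a).* Choose $g_0>0$ such that $\mathcal K=\{G\le g_0\}$ is compact. By Ekeland's variational principle, every point of $\{F\le\ell\}$ lies within distance $\ell/g_0$ of $\mathcal K$. The sublevel sets of $F$ are thus bounded.

Repeat the supermartingale argument using (B.3), with the terms $\gamma_j^2$ omitted and with the extra factor $\prod_{n\le j<t}\mathbf 1\{G_j\ge g_0\}$. It shows that $F_t$ has a finite limit a.s. on the event that $x_t$ visits $\mathcal K$ only finitely often. Hence $\liminf F_t<\infty$ a.s., whether or not this event occurs. Lemma B.2, applied to $[j,j+1]$ for every integer $j>\max_{\mathcal K}F$, gives $\limsup F_t<\infty$ a.s.

*Part (b), case (ii).* The set $F(\operatorname{crit}f)$ is compact and has empty interior. Every nonempty open interval therefore contains an interval $[\ell,\ell']$, with $\ell<\ell'$ rational, that is free of critical values. By compactness of $\mathcal K$, the function $G$ is bounded away from zero on $\{\ell\le F\le\ell'\}$. Lemma B.2 then gives $\liminf F_t=\limsup F_t$ a.s. The limit is finite by (a), and Lemma B.3 applies. ∎

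***Proof of Proposition 1.*** Choose $R_0>0$ such that $\langle\nabla f(x),x\rangle\ge0$ for $\|x\|\ge R_0$. Let $V(x)=\chi(\|x\|)$, where $\chi$ is smooth, nondecreasing, zero on $[0,R_0]$, and eventually affine with slope $1$. Then $\langle\nabla V,\nabla f\rangle\ge0$. The gradient and Hessian of $V$ are bounded, so
$$V(x+v)\le V(x)+\langle\nabla V(x),v\rangle+C\|v\|^\alpha.$$
Since $\eta_t(1+r(x_t))\le C\delta_t$, we obtain $\mathbb E_tV(x_{t+1})\le V(x_t)+C\delta_t^\alpha$. Thus $V(x_t)$ converges, and $x_t$ is bounded a.s.

Given an integer $j$, multiply $f$ by a smooth compactly supported cutoff equal to $1$ near the closed ball of radius $j$, and set $Z=0$ outside this ball. For the modified problem $S$ is bounded, so Assumptions 1–3 hold. The schedule satisfies (3) and $\sum_t\gamma_t^2<\infty$. Hence Theorem 1(b) applies to the modified iterates, which coincide with $x_t$ on $\{\sup_t\|x_t\|\le j\}$. Let $j\to\infty$. ∎

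## C Divergence below the threshold

**C.1. Steering by unbiased noise.** For $x=(x^1,\dots,x^m)\in(\mathbb R^2)^m$, let $\pi(x)=(\|x^1\|,\dots,\|x^m\|)$. Both examples have the form $f=\phi\circ\pi$. Tangential noise on a rotation-invariant objective also appears in a non-convergence example of Dereich and Kassing [6].

**Lemma C.1.** *Let $y=\pi(x)$ have positive coordinates, let $\eta>0$, and let $y'\in\mathbb R^m$ satisfy*
$$y_i'\ge|y_i-\eta\,\partial_i\phi(y)|\quad\text{for all }i.\tag{C.1}$$
*Then there is a vector $z$, depending continuously on $(x,\eta,y')$, such that $\pi(x-\eta(\nabla f(x)\pm z))=y'$ for both signs and*
$$\eta^2\|z\|^2\le\|y'\|^2-\|y\|^2+2\eta\|y\|\|\nabla\phi(y)\|.\tag{C.2}$$

*Proof.* The $i$-th block of $\nabla f(x)$ is $\partial_i\phi(y)\,x^i/y_i$. Rotate $x^i/y_i$ by a right angle, and multiply it by
$$\eta^{-1}\big((y_i')^2-(y_i-\eta\,\partial_i\phi(y))^2\big)^{1/2}$$
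to obtain $z^i$. Pythagoras' theorem gives the first claim. Summing over $i$ gives $\eta^2\|z\|^2=\|y'\|^2-\|y-\eta\nabla\phi(y)\|^2$, which implies (C.2). ∎

**C.2. An objective with a long ledge.**

**Lemma C.2.** *Let $k\ge4$ be even, and let $\nu$ be an integer with $1\le\nu\le k-2$. There are an integer $m$, a function $\phi\in C^\infty(\mathbb R^m)$ and a smooth curve $c\colon[1,\infty)\to\mathbb R^m$ with $\|c(a)\|=a$ such that:*

1. *$\phi(y)\asymp\|y\|^k$, and $\phi(y)=\|y\|^k$ outside a closed set contained in $(1,\infty)^m$.*
2. *$\|\nabla^2\phi\|\le C(1+\|\nabla\phi\|)$. Moreover, $\langle\nabla\phi(y),y\rangle$ is positive for $y\ne0$, and at least $C^{-1}\|y\|^2$ for large $\|y\|$.*
3. *As $a\to\infty$, for every $i$,*
$$c_i(a)\asymp a,\qquad\partial_i\phi(c(a))\asymp a^{k-1-\nu},\qquad\|c'(a)\|=O(a^{\nu+1}).$$

*Proof.* **Step 1: the curve.** Put $N=\nu+1$, $n=4N$ and $m=2n+1$. Let $\mathbf u=m^{-1/2}(1,\dots,1)$, and identify $\mathbf u^\perp$ isometrically with $\mathbb C^n$. Define
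$$\Theta(a)=\sqrt{1-n\mu^2}\,\mathbf u+\mu\big(e^{\mathrm ia^{1/4}},e^{\mathrm ia^{2/4}},\dots,e^{\mathrm ia^{n/4}}\big),\qquad c(a)=a\Theta(a).$$
Here $\mu>0$ is so small that every coordinate of the unit vector $\Theta(a)$ in $\mathbb R^m$ is at least $1/(2\sqrt m)$. Then $c_i(a)\asymp a$ and $\|c'(a)\|=O(a^N)$.

**Step 2: recovering the parameter near the curve.** For $y\neq0$, write $R=\|y\|$ and $\hat y=y/R$. Let
$$Q(y,a)=\frac{(R-a)^2}{a}+a\|\hat y-\Theta(a)\|^2,\qquad\mathcal U=\{y\ne0:Q(y,a)<2\text{ for some }a>a_0\}.$$
For a large constant $a_0$, the open set $\mathcal U$ lies in $(1,\infty)^m$.

Suppose that $a,a'>a_0$ satisfy $Q(y,a)<2$ and $Q(y,a')<2$. Then $a'=a+O(\sqrt a)$ and $\|\Theta(a)-\Theta(a')\|=O(a^{-1/2})$. So each difference $D_j=a^{j/4}-(a')^{j/4}$, $1\le j\le n$, lies within $O(a^{-1/2})$ of $2\pi\mathbb Z$.

In particular, if $a_0$ is large, a bound $D_j=O(a^{-1/4})$ improves to $D_j=O(a^{-1/2})$. We have $D_1=O(a^{-1/4})$, and Cauchy's mean value theorem gives $|D_{j+1}|\le Ca^{1/4}|D_j|$. By induction,
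$$a^N-(a')^N=D_n=O(a^{-1/2}).\tag{C.3}$$

The last complex coordinate of $y$ is $R(\mu e^{\mathrm ia^N}+O(a^{-1/2}))$. It has a unique argument $\vartheta(y)$ with $|\vartheta(y)-a^N|<1$, and by (C.3) this argument does not depend on the choice of $a$. The same $a$ serves for all points near $y$. Hence $\vartheta$ is a smooth branch of the argument on $\mathcal U$. Its radial derivative $\partial_R\vartheta$ vanishes, and $\nabla^j\vartheta=O(R^{-j})$ for $j=1,2$.

Set $A=\vartheta^{1/N}$. Then $A(c(a))=a$ for $a>a_0$, $A\asymp R$, and $\partial_RA=0$. The phases of $\Theta(A)$ are $\vartheta^{l/n}$ with $1\le l\le n$, and they have bounded first and second derivatives in $\vartheta$. The chain rule gives
$$\nabla^jA=O(R^{1-N-j}),\qquad\nabla^j(\Theta\circ A)=O(R^{-j}),\qquad j=1,2.\tag{C.4}$$

**Step 3: the function.** Choose a smooth nonincreasing $b\colon\mathbb R\to[0,1]$ with $b(0)=1$ and $b=0$ on $[1,\infty)$. Choose a smooth $\Lambda\ge0$ with $\Lambda(a)=0$ for $a\le2a_0$ and $\Lambda(a)=\nu\log a$ for $a\ge3a_0$. On $\mathcal U$, abbreviate $Q=Q(y,A(y))$ and set
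$$E=\exp(-\Lambda(A)b(Q)),\qquad\varrho=A+E\,(R-A).$$
Outside $\mathcal U$, set $\varrho=R$. Finally, let $\phi=\varrho^k$.

We have $\varrho=R$ outside the set $\{y\neq0:Q(y,a)\le1\text{ for some }a\ge2a_0\}$. This set is contained in $\mathcal U$. It is closed in $\mathbb R^m$, because $Q(y,a)\le1$ forces $|R-a|\le\sqrt a$. Since $k$ is even, $\phi$ is smooth. On $\mathcal U$, the value $\varrho$ lies between $A$ and $R$. This proves item 1.

On $\mathcal U$ we have $\partial_RQ=2(R-A)/A$, and so
$$\partial_R\varrho=E\Big(1+2\Lambda(A)|b'(Q)|\frac{(R-A)^2}{A}\Big)\ge E>0.\tag{C.5}$$
For large $R$ we have $E\ge A^{-\nu}$. Hence $\langle\nabla\phi,y\rangle\ge C^{-1}R^{k-\nu}\ge C^{-1}R^2$. This proves the radial claims in item 2.

**Step 4: the Hessian.** The Hessian bound holds on compact sets, and wherever $\phi$ agrees locally with $R^k$. It remains to consider $y\in\mathcal U$ with $R$ large and $Q\le1$.

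Write $Q=\|W\|^2$, where
$$W=\big(A^{-1/2}(R-A),\ A^{1/2}(\hat y-\Theta(A))\big).$$
We have $\|W\|\le1$, and (C.4) gives $\nabla^jW=O(R^{1/2-j})$ for $j=1,2$. Consequently,
$$\nabla^jQ=O(R^{-j/2}),\qquad\nabla^jE=O\big(ER^{-j/2}\log^jR\big),\qquad j=1,2.$$
Differentiate $\varrho=A+E(R-A)$, using (C.4), $R-A=O(\sqrt R)$ and $R^{-N}=O(E/R)$. This gives
$$\nabla\varrho=O(E\log R),\qquad\nabla^2\varrho=O(ER^{-1/2}\log^2R).$$
Since $E\le1$, it follows that
$$\nabla^2\phi=k\varrho^{k-1}\Big(\nabla^2\varrho+\frac{k-1}{\varrho}\nabla\varrho\,\nabla\varrho^{\mathsf T}\Big)=O(\varrho^{k-1}E).$$
By (C.5), $\|\nabla\phi\|\ge k\varrho^{k-1}E$. This completes item 2.

**Step 5: the gradient on the curve.** At $y=c(a)$ with $a\ge3a_0$, we have $R=A=\varrho=a$, $Q=0$ and $E=a^{-\nu}$. Therefore
$$\nabla\varrho=E\hat y+(1-E)\nabla A=a^{-\nu}\big(\Theta(a)+O(1/a)\big).$$
The coordinates of $\Theta(a)$ are bounded below by a positive constant, so item 3 follows. ∎

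**C.3. Proof of Theorem 2(a).**

**Choice of exponents.** The hypothesis is equivalent to $\max\{q,s\}<1-3s$. Fix $\kappa$ strictly between these two numbers. Then
$$g_-:=\max\{0,(3\kappa+s-1)/2\}<g_+:=\kappa-s.$$
Take an even $k$ so large that $\beta=2\kappa/k<(g_+-g_-)/4$. Choose an integer $j$ such that
$$g:=j\beta\in(g_-+\beta,\ g_+-\beta).\tag{C.6}$$
Then $1<j<k/2$, so Lemma C.2 applies with $\nu=k-1-j$.

**The objective.** Let $f=\phi\circ\pi$ on $\mathbb R^{2m}$. Near any point with some $\|x^i\|\le1$, we have $f=\|x\|^k$. At every other point, with $y=\pi(x)$,
$$\|\nabla f(x)\|=\|\nabla\phi(y)\|,\qquad\langle\nabla f(x),x\rangle=\langle\nabla\phi(y),y\rangle,$$
and $\nabla^2f(x)$ is orthogonally similar to $\nabla^2\phi(y)\oplus\operatorname{diag}(\partial_i\phi(y)/y_i)$. By Lemma C.2, $f$ is benign.

**The trajectory.** Let $r$ be minimal, and put $y_t=c(t^\beta)$. For large $t$, uniformly over $x\in\pi^{-1}(y_t)$,
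$$F(x)\asymp t^{2\kappa},\qquad\partial_i\phi(y_t)\asymp t^g,\qquad S(x)\asymp t^\kappa,\qquad\eta:=\frac{\gamma_t}{1+\lambda_tr(x)}\asymp t^{-s-\kappa}.$$
Here we used $g<\kappa$ and $q<\kappa$. Thus $\eta\,\partial_i\phi(y_t)\asymp t^{g-s-\kappa}\to0$ for every $i$. The target moves more slowly than this:
$$\|y_{t+1}-y_t\|=O(t^{\beta(\nu+2)-1})=O(t^{2\kappa+\beta-g-1})=o(t^{g-s-\kappa}),$$
because (C.6) gives $2g>3\kappa+s-1+\beta$.

So there is $t_0$ such that, for $t\ge t_0$, we have $y_t\in(1,\infty)^m$ and (C.1) holds with $y'=y_{t+1}$. Let $z(x)$ be the vector from Lemma C.1. By (C.2) and (C.6),
$$\|z(x)\|^2=O(\eta^{-2}t^{\beta+g-s-\kappa})=O(t^{\beta+g+s+\kappa})=O(t^{2\kappa})=O(F(x)).$$

**The initial steps.** For $t<t_0$, redefine $y_t=\theta t\,\mathbf u$, where $\theta>0$ satisfies $\theta t_0<1$ and $\gamma_1k(\theta t_0)^{k-2}\le1$. Then, coordinatewise,
$$0\le y_t-\eta\nabla\phi(y_t)\le y_t\le y_{t+1}.$$
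Lemma C.1 again defines $z$ on $\pi^{-1}(y_t)$, and $z$ is bounded on these finitely many compact sets.

The sets $\pi^{-1}(y_t)$, $t\ge1$, are disjoint. Setting $z=0$ elsewhere gives a measurable field with $\|z\|^2\le CF$. If $\pi(x_1)=y_1$, then by induction $\pi(x_t)=y_t$ for every $t$ and every sequence of signs. For large $t$, we conclude that $\|x_t\|=t^\beta$ and $\|\nabla f(x_t)\|\asymp t^g$. ∎

*Remark 2.* The oracle can be made a sum of two smooth terms. The reachable points form a locally finite set. Around each such point $\bar x$, multiply $\langle z(\bar x),\cdot-\bar x\rangle$ by a rescaled copy of a fixed smooth cutoff, with small disjoint supports. The sum $\psi$ is smooth, satisfies $\|\nabla\psi\|^2\le CF$, and has $\nabla\psi=z$ at all reachable points. Sampling uniformly from the two losses $f\pm\psi$ produces the same trajectories.

**C.4. Proof of Theorem 2(b).**

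**The objective.** Choose an integer $n\ge2$ with $\zeta:=\alpha(s+1/n)<1$, and put $k=4n$. Let $w\colon\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[-1/4,1/4]$ and to $1$ near $1/2$. On $\mathbb R^2$, define $f(x)=\phi(\|x\|)$, where $\phi(0)=0$ and
$$\gamma_1\phi'(R)=\begin{cases}R,&R\le1,\\ R^{1+(k-2)w(\log_2R)},&R\ge1.\end{cases}$$
Then $\phi'(R)\ge R/\gamma_1$. For large $R$, we have $\phi(R)\asymp R^k$ and $\phi''(R)/\phi'(R)=O(R^{-1}\log R)$. Hence $f$ is benign.

**The oracle.** For integers $j\ge0$ and $t\ge1$, put
$$\rho_{j,t}=2^j(1-2^{-t-2}).$$
These radii are distinct, and $\phi'(\rho_{j,t})=\rho_{j,t}/\gamma_1$. With $T_j=2^{nj}$, call the pair $(j,t)$ *admissible* if $T_{j-1}\le t<T_{j+1}$.

Let $r$ be minimal, and let $\|x\|=\rho_{j,t}$ for an admissible pair. Then
$$\|x\|\asymp t^{1/n},\qquad S(x)\asymp t^2,\qquad\eta:=\frac{\gamma_t}{1+\lambda_tr(x)}\asymp t^{-s-2}.$$
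Since $\eta\le\gamma_1$, condition (C.1) holds for both targets $\rho_{j,t+1}$ and $\rho_{j+1,t+1}$. Let $z$ and $z'$ be the corresponding vectors from Lemma C.1. By (C.2),
$$\|z\|^2=O\big(\|x\|^2(2^{-t}+\eta)/\eta^2\big)=O(t^{2/n+s+2})=O(S(x)^2),$$
$$\|z'\|=O(\|x\|/\eta)=O(t^{s+1/n}S(x)).$$

If $t<T_j$, let $Z(x;\omega)=\pm z$ with a fair sign. If $t\ge T_j$, let it equal $\pm z'$ with probability $t^{-\zeta}$ and $\pm z$ otherwise, with an independent fair sign. At all other points, let $Z=0$. This oracle is unbiased. Since $t^{-\zeta}\|z'\|^\alpha=O(S(x)^\alpha)$, it satisfies Assumption 2.

**The trajectory.** Start with $\|x_1\|=\rho_{0,1}$. Say that the process is at level $j$ at time $t$ if $\|x_t\|=\rho_{j,t}$. A move from level $j$ to level $j+1$ can occur only at a time $t\in[T_j,T_{j+1})$, and it leads to an admissible pair.

Given that level $j$ is reached, the probability that no such move occurs is
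$$\prod_{T_j\le t<T_{j+1}}(1-t^{-\zeta})\le\exp\big(-\tfrac12T_{j+1}^{1-\zeta}\big).$$
These bounds are smaller than $1$ and summable in $j$. With positive probability, therefore, every level is reached. On that event, $\|x_t\|\to\infty$ and $\|\nabla f(x_t)\|=\|x_t\|/\gamma_1\to\infty$. ∎
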